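# Local Limit Theorems for Minimally Informative Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yuan and Clarke showed that the channel achieving the rate distortion function, and the posterior it generates, collapse to point masses as the distortion vanishes. We determine the shape of this collapse at individual points. Take the loss $|x-\theta|^r$ on $\mathbb R^d$, an arbitrary source, and any Lebesgue point at which the source density is positive. If $r\le2$ or $d\le2$, the rescaled posterior converges in total variation to the density proportional to $e^{-|u|^r}$. If $r\le2$, the rescaled likelihood converges in distribution to the same law, and local smoothness of order $\beta$ gives posterior error $O(\sigma^{\beta'})$ for every $\beta'<\beta$, where $\sigma$ is the resolution. For $d\le2$, the posterior approximation extends to all continuous, strictly increasing, superadditive losses.**

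**For power losses these conditions are necessary. If $r>2$ and $d\ge3$, the posterior limit can fail at a point near which the source density is constant. If $r>2$, in any dimension, there is a positive continuous density whose rescaled likelihood has no limit at any point.**

***Index Terms*—Likelihood selection, local limit theorem, rate distortion, Shannon lower bound, spectral synthesis.**

## I. Introduction

The rate distortion problem selects a channel as well as a rate. Given a source $\Theta$ with distribution $W$ on $\mathbb R^d$ and a loss $L$, one solves

$$R(l)=\inf\{I(\Theta;X):\ E\,L(|X-\Theta|)\le l\}.\tag{1.1}$$

Yuan and Clarke [16] regard $W$ as a prior and call the minimizing channel the minimally informative likelihood (MIL). Their Theorem 3.1 concerns $d=1$, superadditive losses, and the limit in which the Lagrange multiplier $\lambda$ of (1.1) tends to infinity. It states that, at interior points of the support where the source density $w$ is continuous, the MIL and its posterior converge to point masses.

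That theorem also asserts that the density of $X$ converges pointwise to $w$. This presupposes that $X$ has a density. For a bounded scalar source under squared error, $X$ is in fact discrete (see Fix [6] and Rose [12]), so the assertion needs another formulation.

A point mass limit does not tell us the size or shape of a credible set. The finer results known to us are averages over the source. Linkov [11], Linder and Zamir [10], and Koch [7] proved that the Shannon lower bound is asymptotically tight. Koch's theorem covers losses $|x-\theta|^r$ and all sources with finite differential entropy whose integer part has finite entropy. The gap in that bound is the relative entropy between the posterior and a generalized Gaussian, averaged over $X$. Kostina [8] obtained rates, and a high-probability approximation of the tilted information by $-\log w$, under regularity conditions on $w$. These results do not describe the solution at a prescribed point. The difficulty is that the optimality conditions couple each point to the whole source.

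Our results are pointwise, and their hypotheses on the source are local. For the loss $|x-\theta|^r$ they give the following classification. "Holds" means for every source, at every Lebesgue point of positive density. "Fails" means that a positive continuous density provides a counterexample.

| | Posterior limit | Likelihood limit |
|---|---|---|
| $r\le2$, any $d$ | holds | holds |
| $r>2$, $d\le2$ | holds | fails |
| $r>2$, $d\ge3$ | fails | fails |

Koch's theorem applies to our counterexamples, so the pointwise and averaged statements really do have different ranges of validity.

Several classical ideas enter the proofs. The positive results use an energy inequality of Caccioppoli type, the logarithmic cutoff familiar from two-dimensional Liouville theorems (as in [1]), and Wiener's Tauberian argument [15]. The posterior counterexample is built on Schwartz's observation [13] that spectral synthesis fails for the sphere in $\mathbb R^d$, $d\ge3$.

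Section II rescales the optimality conditions and bounds their solutions. Section III proves the limit theorems and the rate. Section IV gives the two counterexamples. Section V discusses the consequences and what remains open.

## II. Rescaling the Optimization Problem

Throughout, $L:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, $L(0)=0$, and for some $\kappa,b>0$,

$$L(st)\ge\kappa t^bL(s),\qquad s>0,\ t\ge1.\tag{2.1}$$

All powers satisfy (2.1). So do the superadditive losses of [16], with $\kappa=1/2$ and $b=1$. We say that $L$ has *index* $r>0$ if $L(st)/L(s)\to t^r$ as $s\downarrow0$, for each $t>0$.

For a probability measure $M_\lambda$, put $\Phi_\lambda(\theta)=\int e^{-\lambda L(|x-\theta|)}M_\lambda(dx)$. Call $M_\lambda$ an *optimal output* if

$$\int\frac{e^{-\lambda L(|x-\theta|)}}{\Phi_\lambda(\theta)}\,W(d\theta)\le1\qquad\text{for all }x.\tag{2.2}$$

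Integrating against $M_\lambda$ shows that equality holds $M_\lambda$-a.e. The MIL and its posterior are

$$P^*_\lambda(dx\,|\,\theta)=\frac{e^{-\lambda L(|x-\theta|)}}{\Phi_\lambda(\theta)}M_\lambda(dx),\qquad W^*_\lambda(d\theta\,|\,x)\propto\frac{e^{-\lambda L(|x-\theta|)}}{\Phi_\lambda(\theta)}W(d\theta).\tag{2.3}$$

When $\int L(|\theta|)W(d\theta)<\infty$, optimal outputs exist, and the channels (2.3) are the minimizers of $I(\Theta;X)+\lambda EL(|X-\Theta|)$ (see Berger [2], Blahut [3], and Csiszár [5]). We use only (2.2). Our results hold for every choice of optimal outputs, and Section III needs no moment condition.

Define the *resolution* $\sigma$ by $\lambda L(\sigma)=1$, and let

$$K_\lambda(y)=N_\lambda^{-1}e^{-\lambda L(\sigma|y|)},\qquad N_\lambda=\int e^{-\lambda L(\sigma|y|)}dy.$$

Write $B(y,R)$ for a closed ball and $B_R=B(0,R)$. By (2.1), there are $a,A>0$, independent of $\lambda$, with

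$$a\mathbf 1_{B_1}(y)\le K_\lambda(y)\le Ae^{-\kappa|y|^b}.\tag{2.4}$$

If $L$ has index $r$, monotonicity and (2.4) show that $K_\lambda$ converges uniformly to the probability density $K^{(r)}\propto e^{-|y|^r}$. For $L(s)=s^r$ we have $K_\lambda=K^{(r)}$ and $\sigma=\lambda^{-1/r}$.

We study two quantities. The first is the total variation norm

$$\Delta_\lambda(x)=\big\|\operatorname{Law}\big((\Theta-x)/\sigma\mid X=x\big)-K_\lambda(y)\,dy\big\|.$$

The second is $z_\lambda=\Phi_\lambda/(\sigma^dN_\lambda)$, the density of the output after smoothing at scale $\sigma$. In the normal example of [16], $\Delta_\lambda=0$ and $z_\lambda=w$ for large $\lambda$. For general sources neither identity holds.

Call $\theta_0$ a *positive Lebesgue point* if, for some number $w(\theta_0)>0$,

$$\big|W-w(\theta_0)\,d\theta\big|\big(B(\theta_0,s)\big)=o(s^d),\qquad s\downarrow0.\tag{2.5}$$

Almost every point, with respect to the absolutely continuous part of $W$, is of this kind. So is every positive continuity point of a density. At such a point define

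$$\omega(E)=\frac{W(\theta_0+\sigma E)}{w(\theta_0)\sigma^d},\qquad \mu(E)=\frac{M_\lambda(\theta_0+\sigma E)}{w(\theta_0)\sigma^d}.$$

Write $K=K_\lambda$, $Z=K*\mu$, and $G=\omega/Z$. Then $Z(t)=z_\lambda(\theta_0+\sigma t)/w(\theta_0)$, and (2.2) becomes

$$K*G\le1,\qquad K*G=1\quad\mu\text{-a.e.}\tag{2.6}$$

In these coordinates the posterior at $x$ is proportional to $K(t-x)G(dt)$. The likelihood at $0$ is $K(x)\mu(dx)/Z(0)$.

*Proposition 2.1:* There is an $R_0$, depending only on $d$ and the constants in (2.4), such that (2.6) implies, for all $y$,

$$G(B(y,1))\le1/a,\qquad\mu(B(y,1))\le2\,\omega(B(y,R_0)).$$

*Proof:* The first bound follows from $K*G(y)\le1$. Combining it with (2.4), choose $R_0$ so that $\int_{|t-x|>R_0-1}K(t-x)G(dt)\le1/2$ for all $x$. For $\mu$-a.e. $x\in B(y,1)$, we then have $\int_{B(y,R_0)}K(t-x)G(dt)\ge1/2$. Integrate over these $x$ with respect to $\mu$, and use $ZG=\omega$. □

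*Remark:* The first bound already gives the point mass limits of [16], for every source and at every point of its support. In the original coordinates it says that $W/\Phi_\lambda$ has mass at most $e$ on each ball of radius $\sigma$. Hence the part of the integral (2.2) over $|\theta-x|>\delta$ is at most $Ce^{-\lambda L(\delta)/2}$, uniformly in $x$. The whole integral is at least $e^{-\lambda L(\delta')}W(B(x,\delta'))$. Taking $L(\delta')<L(\delta)/2$ gives the posterior limit. The same tail bound gives $X-\Theta\to0$ in probability, so $M_\lambda\to W$ weakly. Therefore, for $\theta$ in the support,

$$P^*_\lambda(|X-\theta|>2\delta\,|\,\theta)\le e^{-\lambda[L(2\delta)-L(\delta)]}/M_\lambda(B(\theta,\delta))\to0.$$

## III. Local Properties of Minimally Informative Likelihoods

*Theorem 3.1:* Let $W$ be any source, $\theta_0$ a positive Lebesgue point, and $T<\infty$. Assume that $d\le2$, or that $L$ has index $r\le2$. Then the following hold as $\lambda\to\infty$.

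i) The posterior satisfies $\sup_{|x-\theta_0|\le T\sigma}\Delta_\lambda(x)\to0$.

ii) If $L$ has an index, then $\sup_{|\theta-\theta_0|\le T\sigma}|z_\lambda(\theta)-w(\theta_0)|\to0$.

iii) If $L$ has index $r\le2$, then $\mu$ converges vaguely to Lebesgue measure. Moreover, under $P^*_\lambda(\cdot\,|\,\theta_0)$, the variable $(X-\theta_0)/\sigma$ converges in distribution to $K^{(r)}$.

*Remark:* Parts ii) and iii) replace the density convergence asserted in [16]. Since the output can be discrete, iii) cannot in general hold in total variation. Up to an additive constant, $-\log z_\lambda$ is the tilted information, so ii) is a pointwise form of the approximation in [8].

*Theorem 3.2:* Let $L(s)=s^r$ with $0<r\le2$, and let $d$ be arbitrary. Suppose that near $\theta_0$ the source has a density satisfying $|w(\theta_0+y)-\Pi(y)|\le C|y|^\beta$, where $\beta>0$ and $\Pi$ is a polynomial with $\Pi(0)>0$. Then, for all $T<\infty$ and $\beta'<\beta$,

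$$\sup_{|x-\theta_0|\le T\sigma}\Delta_\lambda(x)=O(\sigma^{\beta'}).$$

For $r=2$, no exponent larger than $\beta$ is valid for all such sources.

Both theorems follow from one nonasymptotic estimate, which compares $\mu$ with a polynomial density $q$. Put

$$p=K*q,\qquad\nu=\mu-q\,dx,\qquad u=K*\nu=Z-p,\qquad V=dt-G.$$

Let $S\ge4$, and assume that

$$q\ge0\quad\text{and}\quad\tfrac12\le p\le2\quad\text{on }B_S,\tag{3.1}$$

$$|\nu|(B(y,1))\le\begin{cases}C_0,&|y|\le2S,\\ C_0(1+|y|)^m,&\text{for all }y.\end{cases}\tag{3.2}$$

Write the Lebesgue decompositions as $\omega=f\,dt+\omega_s$ and $G=g\,dt+G_s$, so that $Zg=f$. On $B_S$ define the measures

$$\mathcal E=(\sqrt f-\sqrt p)^2dt+\omega_s,\qquad\mathcal H=\big[(\sqrt Z-\sqrt p)^2+(1-\sqrt g)^2\big]dt+G_s.$$

Thus $\mathcal E$ is the local error in the source, and $\mathcal H$ is the local error in the solution.

*Proposition 3.1:* Assume (2.6), (3.1), and (3.2).

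i) If $d\le2$, then $\mathcal H(B_{\sqrt S})\le C[\mathcal E(B_S)+1/\log S]$.

ii) Let $L$ have index $r\le2$, and put $\eta=\sup|K-K^{(r)}|$. For each integer $n>d$ and $S\ge16^n$,

$$\mathcal H(B_{S/16^n})\le C\big[\mathcal E(B_S)+\eta S^d+S^{d-n}\big].$$

The constants depend only on $L,d,C_0,m$, and $n$.

*Proof:* By (2.4) and (3.2), for every $N$,

$$\int(1+|t-x|)^NK(t-x)\,|\nu|(dx)\le C_N,\qquad|t|\le S.\tag{3.3}$$

The contribution of $|x|>2S$ is smaller than any power of $1/S$, because there $|t-x|\ge|x|/2$. In particular $Z\le C$ on $B_S$, so $u^2dt\le C\mathcal H$ there. By Proposition 2.1, $|V|$ is uniformly bounded on unit balls and $\mathcal H(B_S)\le CS^d$. Also, on $B_S$,

$$|V|=|1-\sqrt g|(1+\sqrt g)\,dt+G_s\le2|1-\sqrt g|\,dt+\mathcal H.\tag{3.4}$$

*Step 1: An energy inequality.* Let $\psi$ be continuous and supported in $B_S$, with $0\le\psi\le1$. Set

$$\Gamma_\psi(t)=\int[\psi(t)-\psi(x)]K(t-x)\,\nu(dx).$$

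By (2.6), $h=K*V$ is nonnegative and vanishes $\mu$-a.e. Since $K$ is even, Fubini's theorem gives

$$\int\psi u\,dV=\int\Gamma_\psi\,dV+\int\psi h\,d\nu\le\int\Gamma_\psi\,dV,$$

because $\int\psi h\,d\nu=-\int\psi hq\,dx\le0$.

Now $uV=Z\,dt+pG-p\,dt-\omega$. Its singular part is $pG_s-\omega_s$. With $P=\sqrt{Z/p}$ and $Q=\sqrt g$, its density is $p[(P-Q)^2-(1-PQ)^2]$. Minimizing over $P$ shows that

$$(P-Q)^2+(1-PQ)^2\ge\frac{(1-Q^2)^2}{1+Q^2}\ge(1-Q)^2,$$

and the same holds with $P$ and $Q$ interchanged. Average the two inequalities, and note that $PQ=\sqrt{f/p}$. We obtain $uV\ge\mathcal H/4-2\mathcal E$ on $B_S$. Hence

$$\int\psi\,d\mathcal H\le8\,\mathcal E(B_S)+4\int|\Gamma_\psi|\,d|V|.\tag{3.5}$$

*Step 2: Proof of i).* Let

$$\chi(t)=\min\Big\{1,\frac{2\log^+(S/|t|)}{\log S}\Big\},\qquad D(t)=\frac1{(1+|t|)(1+|t|/S)\log S}.$$

Then $|\nabla\chi|\le8D$ and $D(t+y)\le(1+|y|)^2D(t)$. Therefore $|\chi(t)-\chi(x)|\le8D(t)(1+|t-x|)^3$. The identity

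$$\chi(t)^2-\chi(x)^2=2\chi(t)[\chi(t)-\chi(x)]-[\chi(t)-\chi(x)]^2$$

now gives $|\Gamma_{\chi^2}|\le C(\chi D+D^2)$. For $|t|\le S$ this uses (3.3). For $|t|>S$ only points $x\in B_S$ contribute, and the first bound in (3.2) suffices.

Since $d\le2$ and $G$ is bounded on unit balls, $\int D^2(dt+dG)\le C/\log S$. Put $Y=\int\chi^2d\mathcal H$. Apply (3.5) with $\psi=\chi^2$, the equality in (3.4), and the Cauchy–Schwarz inequality. This yields

$$Y\le C\mathcal E(B_S)+C(Y/\log S)^{1/2}+C/\log S.$$

Since $\chi=1$ on $B_{\sqrt S}$, part i) follows.

*Step 3: Controlling moments of the kernel.* Assume from now on that $L$ has index $r\le2$. Let $\nu'$ be the restriction of $\nu$ to $B_{2S}$. Put $u'=K^{(r)}*\nu'$ and $u'_\alpha=(y^\alpha K^{(r)})*\nu'$. These functions are integrable and bounded by $C$. We claim that, for $|\alpha|\le n$ and $R\ge1$,

$$\|u'_\alpha\|_{L^2(B_{2R})}\le CR^{1/2}\|u'\|_{L^2(B_{4R})}+CR^{-n}.\tag{3.6}$$

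First let $r<2$. Write $F_d(|\xi|^2)$ for the Fourier transform of $e^{-|y|^r}$ on $\mathbb R^d$. This kernel is a mixture of centered Gaussians, so $F_d>0$ and $F_d'=-F_{d+2}/(4\pi)$. By Blumenthal and Getoor [4, Theorem 2.1], $|\xi|^{d+r}F_d(|\xi|^2)$ has a finite positive limit at infinity, in every dimension. Thus $|F_d^{(j)}(s)|\le C_j(1+s)^{-j}F_d(s)$. The chain rule gives

$$|\partial^\gamma\widehat{K^{(r)}}(\xi)|\le C_\gamma(1+|\xi|)^{-|\gamma|}\widehat{K^{(r)}}(\xi).$$

Consequently $u'_\alpha$ is obtained from $u'$ by the Fourier multiplier $i^{|\alpha|}\partial^\alpha\widehat{K^{(r)}}/\widehat{K^{(r)}}$, whose derivatives of order $j$ are $O((1+|\xi|)^{-j})$. This multiplier is bounded on $L^2$. Its derivatives of order above $d$ are integrable, so its convolution kernel is $O(|y|^{-N})$ on $|y|\ge1$ for every $N$. Splitting $u'$ into its parts inside and outside $B_{4R}$ proves (3.6).

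Now let $r=2$. Then $u'_\alpha$ is a linear combination of the $\partial^\gamma u'$ with $|\gamma|\le n$, and every derivative of $u'$ is bounded. Take a Schwartz function $\varphi$ with $\hat\varphi=1$ near $0$. Put $\Lambda=R^{1/(2n)}$ and $\varphi_\Lambda=\Lambda^d\varphi(\Lambda\,\cdot)$. Since all higher moments of $\varphi$ vanish, Taylor's formula gives

$$\partial^\gamma u'=(\partial^\gamma\varphi_\Lambda)*u'+O(\Lambda^{-N})\qquad\text{for every }N.$$

The kernel $\partial^\gamma\varphi_\Lambda$ has $L^1$ norm at most $CR^{1/2}$, and its mass outside $B_{2R}$ is smaller than any power of $1/R$. The same splitting proves (3.6).

*Step 4: Proof of ii).* Let $u_\alpha=(y^\alpha K)*\nu$. By (2.4), $|K-K^{(r)}|\le C\eta^{1/2}e^{-\kappa|y|^b/2}$. Arguing as in (3.3), on $B_S$ we have

$$|u-u'|+|u_\alpha-u'_\alpha|\le C(\eta^{1/2}+S^{-n}).$$

So, for $1\le R\le S/4$, (3.6) implies

$$\|u_\alpha\|_{L^2(B_{2R})}\le CR^{1/2}\big[\mathcal H(B_{4R})^{1/2}+R^{d/2}(\eta^{1/2}+R^{-n})\big].\tag{3.7}$$

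Take $\psi=\psi_0(\cdot/R)$, where $\psi_0$ is a fixed smooth cutoff equal to $1$ on $B_1$ and supported in $B_2$. Taylor's formula and (3.3) give

$$|\Gamma_\psi|\le CR^{-1}\mathbf 1_{B_{2R}}\sum_{1\le|\alpha|<n}|u_\alpha|+CR^{-n}\qquad\text{on }B_{4R}.$$

Outside $B_{4R}$ only $x\in B_{2R}$ contribute, so $|\Gamma_\psi(t)|\le C|t|^{-n}$. The two remainder terms together contribute at most $CR^{d-n}$ to $\int|\Gamma_\psi|\,d|V|$. By (3.4) and the boundedness of $u_\alpha$ on $B_S$,

$$\int_{B_{2R}}|u_\alpha|\,d|V|\le2\|u_\alpha\|_{L^2(B_{2R})}\mathcal H(B_{2R})^{1/2}+C\mathcal H(B_{2R}).$$

Substituting this and (3.7) into (3.5), we find

$$\mathcal H(B_R)\le CR^{-1/2}\mathcal H(B_{4R})+C\big[\mathcal E(B_S)+\eta S^d+R^{d-n}\big].$$

Apply this successively with $R=S/4,S/4^2,\dots,S/4^{2n}$, starting from $\mathcal H(B_S)\le CS^d$. This proves ii). □

*Proof of Theorem 3.1:* Take $q=p=1$. By (2.5), $|\omega-dt|(B_R)\to0$ for each fixed $R$. Also $\sup_{s>0}s^{-d}W(B(\theta_0,s))<\infty$. Proposition 2.1 therefore gives (3.2) with $m=d$, for each $S$ and all $\lambda\ge\lambda(S)$, with $C_0$ independent of $S$.

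For fixed $S$ we have $\mathcal E(B_S)\le|\omega-dt|(B_S)\to0$, and $\eta\to0$ when $L$ has an index. In Proposition 3.1 let $\lambda\to\infty$ and then $S\to\infty$. It follows that $\mathcal H(B_R)\to0$ for every $R$. By (3.4), $|V|(B_R)\to0$ as well.

i) Normalizing a positive measure at most doubles its distance from a probability measure. Hence

$$\Delta_\lambda(\theta_0+\sigma x)\le2\int K(t-x)\,|V|(dt).\tag{3.8}$$

The right side tends to zero uniformly on $B_T$, by (2.4) and the uniform bound for $|V|$ on unit balls.

ii) We have $\mu(B(y,1))\le C(1+|y|)^d$ uniformly in $\lambda$. Every sequence $\lambda\to\infty$ thus has a subsequence along which $\mu$ converges vaguely to some $\mu_\infty$ of polynomial growth. Along it, $Z\to K^{(r)}*\mu_\infty$ locally uniformly. Since $\mathcal H(B_R)\to0$, the limit is identically $1$. This proves ii).

iii) For $r\le2$, the transform $\widehat{K^{(r)}}$ is smooth and positive. Any $\varphi$ with $\hat\varphi\in C_c^\infty$ can therefore be written as $K^{(r)}*\varphi_1$, with $\varphi_1$ a Schwartz function. Then

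$$\int\varphi\,d\mu_\infty=\int\varphi_1\,(K^{(r)}*\mu_\infty)\,dt=\int\varphi_1\,dt=\int\varphi\,dt.$$

Such $\varphi$ are dense in the Schwartz space, so $\mu_\infty$ is Lebesgue measure. It follows that the probability measures $K(x)\mu(dx)/Z(0)$ converge to $K^{(r)}(x)\,dx$. □

*Proof of Theorem 3.2:* Here $\eta=0$. Let $p(t)=\Pi(\sigma t)/\Pi(0)$. On polynomials, convolution with $K$ is the identity plus an operator that lowers degree. So $K*q=p$ has a solution $q=p+\sum_{\gamma\ne0}c_\gamma\partial^\gamma p$, with $c_\gamma$ independent of $\sigma$.

Take $S=\sigma^{-\epsilon}$ with $0<\epsilon<1$. Both $p$ and $q$ are $1+O(\sigma S)$ on $B_{3S}$. With Proposition 2.1, this verifies (3.1) and (3.2) for small $\sigma$. Moreover $\mathcal E(B_S)\le CS^d(\sigma S)^{2\beta}$. For $R=S/16^n$, Proposition 3.1 gives

$$\mathcal H(B_R)\le C\big[\sigma^{2\beta-\epsilon(d+2\beta)}+\sigma^{\epsilon(n-d)}\big].$$

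By (3.4) and (3.8), the supremum in the theorem is at most $C[\mathcal H(B_R)^{1/2}+\mathcal H(B_R)+R^{-n}]$. Choose $\epsilon$ small and then $n$ large to obtain $O(\sigma^{\beta'})$.

For the last assertion, take $r=2$, $\theta_0=0$, and $\beta_1>\beta$. Let $w$ be supported on $B_1$ and proportional there to

$$1+c\sum_{j\ge1}2^{-j\beta_1}\cos(2^j\theta_1),$$

with $c>0$ small. This density satisfies the hypothesis. Take $\sigma=2^{-j(1-\epsilon)}$. On $B_1$ we have $Z\to1$ uniformly, and each derivative of $Z$ is bounded. Also $K*G(0)\to1$. So on $B_1$ the rescaled posterior density at $0$ equals $w(\sigma t)$ times a function that is bounded below and has bounded derivatives.

Integrate it against $\psi_0(2t)\exp(-i2^j\sigma t_1)$. The $j$th term of the series contributes at least a constant times $2^{-j\beta_1}$. All other frequencies lie at distance at least $2^{j\epsilon-1}$, so their total contribution is smaller than any power of $\sigma$. The same is true of the integral against the Gaussian $K$. Thus $\Delta_\lambda(0)\ge c'\sigma^{\beta_1/(1-\epsilon)}$ for large $j$, and this exponent can be made arbitrarily close to $\beta$. □

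## IV. Two Senses in Which the Conditions Are Necessary

In this section $L(s)=s^r$ with $r>2$, and $K=K^{(r)}$. Write $\hat K(\xi)=k(|\xi|)$. We begin with two propositions that both counterexamples use.

*Proposition 4.1:* The function $k$ has a positive zero, and its least positive zero $\rho$ is simple.

*Proof:* If $k\ge0$, then $K/K(0)=1+o(|y|^2)$ would be a nonconstant characteristic function with zero variance. Hence $k$ has a positive zero.

Put $\tau=2/r\in(0,1)$ and $n_j=d/2+j$. Expanding in polar coordinates shows that $k(|\xi|)$ is a positive multiple of $F(|\xi|^2/4)$, where

$$F(s)=\sum_{j\ge0}b_j\frac{(-s)^j}{j!},\qquad b_j=\frac{\Gamma(\tau n_j)}{\Gamma(n_j)}.$$

Series of this kind are eigenfunctions for self-similar Markov processes (see [9]), which suggested the following maximum principle argument. Let $v(y)=(1-y^{1/\tau})^{\tau-1}$. The beta integral gives

$$\Gamma(1+\tau)\,b_j=b_{j+1}\int_0^1n_jy^{n_j-1}v(y)\,dy.$$

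Summing the series, we get

$$\Gamma(1+\tau)F(s)=-\int_0^1\frac{d}{dy}\big[y^{d/2}F'(sy)\big]\,v(y)\,dy.$$

Suppose the least positive zero $s_0$ of $F$ also has $F'(s_0)=0$. Integrate by parts twice. The boundary terms at $0$ vanish, and those at $1$ are $O((1-y)^\tau)$. We obtain

$$\int_0^1F(s_0y)\,\big(y^{d/2}v'(y)\big)'\,dy=0.$$

But $F(s_0y)>0$ for $0\le y<1$. Also $v$ is a series in $y^{1/\tau}$ with positive coefficients, so $(y^{d/2}v')'>0$. This is a contradiction. □

Multiplying $W$ and $M_\lambda$ by the same constant changes neither (2.2) nor (2.3). We therefore work with unnormalized densities $w$, and rescale by $f(t)=w(\sigma t)$ and $\mu(E)=\sigma^{-d}M_\lambda(\sigma E)$. Then $\mu(\mathbb R^d)=\int f$, $Z=K*\mu$, and $g=f/Z$ satisfies $K*g\le1$.

*Proposition 4.2:* Let $q\ge0$ be integrable, and let $\tilde g>0$ satisfy $K*\tilde g=1$. Put $\tilde Z=K*q$ and $\tilde f=\tilde Z\tilde g$. For every optimal output for $f$,

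$$\int\Big(\sqrt{Z\tilde g}-\sqrt{\tilde Zg}\Big)^2dt\le\int\Big(\sqrt f-\sqrt{\tilde f}\Big)^2dt.$$

*Proof:* The cross terms on the two sides agree. Fubini's theorem gives $\int Z\tilde g=\mu(\mathbb R^d)=\int f$ and $\int\tilde Zg\le\int q=\int\tilde f$. □

Let $\mathcal C$ be the class of smooth $w$ that lie between two positive multiples of $(1+|\theta|)^{-d-r-1}$ and satisfy $|\partial^\gamma w|\le C_\gamma w$ for all $\gamma$. For $w\in\mathcal C$, $\sigma\le1$, and $f_0(t)=w(\sigma t)$,

$$|\partial^\gamma f_0(t-y)|\le C_\gamma\sigma^{|\gamma|}(1+|y|)^{d+r+1}f_0(t).\tag{4.1}$$

Each counterexample is a limit of perturbations in $\mathcal C$, made at rapidly decreasing resolutions. The first concerns the posterior.

*Theorem 4.1:* Let $r>2$ and $d\ge3$. There is a positive probability density $w$ with finite $r$th moment, constant on $B_1$ and of class $C^\beta$ for every $\beta<(d-1)/2$, with the following property. Along some sequence $\lambda_n\to\infty$, for every $T>0$,

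$$\liminf_n\inf_{|x|\le T\sigma_n}\Delta_{\lambda_n}(x)>0,\qquad\liminf_n\sup_{|\theta|\le\sigma_n}|z_{\lambda_n}(\theta)-w(0)|>0.$$

*Proof:*

*Step 1: Schwartz's functions.* Let $j_s(t)$ be the average of $e^{is\,t\cdot e}$ over unit vectors $e$, so that $K*j_s=k(s)j_s$. By Proposition 4.1 we may define

$$j=j_\rho,\qquad J=\frac{\partial_sj_s|_{s=\rho}}{k'(\rho)}=\frac{t\cdot\nabla j}{\rho k'(\rho)}.$$

Then $K*j=0$ and $K*J=j$. The Fourier transform of a smooth density on the sphere is $O(|t|^{-(d-1)/2})$ (see [14, Ch. VIII]). Hence

$$|\partial^\gamma j|\le C_\gamma(1+|t|)^{-(d-1)/2},\qquad|\partial^\gamma J|\le C_\gamma(1+|t|)^{-(d-3)/2}.\tag{4.2}$$

Since $d\ge3$, $J$ is bounded and $j\in L^4$. Fix $0<\epsilon\le\min\{1/2,\,1/(2\|J\|_\infty)\}$, to be specified in Step 3. Put $\tilde g=1+\epsilon j$, so that $K*\tilde g=1$.

*Step 2: One perturbation.* Let $1<s<s'$, and let $w\in\mathcal C$ satisfy $w\le2$ and $w=1$ on $B_{s'}$. Choose a smooth $\chi$, with values in $[0,1]$, that vanishes on $B_s$ and equals $1$ outside $B_{(s+s')/2}$. Constants in this step may depend on $w$ and $\chi$. Define

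$$U(t)=K*(f_0J)(t)-f_0(t)j(t)=\int K(y)[f_0(t-y)-f_0(t)]J(t-y)\,dy.$$

By (4.1) and (4.2),

$$|\partial^\gamma U(t)|\le C_\gamma\sigma(1+|t|)^{-(d-3)/2}f_0(t).$$

Where $\chi(\sigma t)\ne1$, the integrand vanishes for $|y|\le(s'-s)/(2\sigma)$, so there $U=O(\sigma^df_0)$. Define $w'$ by

$$w'(\sigma t)=f_0(t)-\epsilon\,\chi(\sigma t)U(t)\tilde g(t).$$

The perturbation is supported in $|t|\ge1/\sigma$. Therefore

$$|\partial^\gamma(w'-w)|\le C_\gamma\sigma^{(d-1)/2-|\gamma|}w.\tag{4.3}$$

For small $\sigma$, $w'\in\mathcal C$ and $w'=1$ on $B_s$. As $\sigma\to0$, $w'/w\to1$ uniformly. By interpolation, $w'\to w$ in $C^\beta$ for each $\beta<(d-1)/2$.

Next we construct a comparison solution. Expand the convolution with $K$ by Taylor's formula and invert the expansion to order $d$. By (4.1), this gives $q_0=\sum_{|\gamma|<d}c_\gamma\partial^\gamma f_0$ with

$$q_0=f_0(1+O(\sigma)),\qquad K*q_0=f_0(1+O(\sigma^d)).$$

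The function $q=q_0-\epsilon f_0J$ is integrable, and it is nonnegative for small $\sigma$. In the notation of Proposition 4.2, $\tilde Z=f_0(1-\epsilon j)-\epsilon U+O(\sigma^df_0)$. Hence

$$\tilde f(t)=w'(\sigma t)-\epsilon^2j(t)^2f_0(t)+O(\sigma^df_0(t)).\tag{4.4}$$

*Step 3: The effect at the origin.* Let $w^*$ be any density with $w^*=1$ on $B_1$ and $|w^*-w'|\le\sigma^dw$. Put $f=w^*(\sigma\,\cdot)$. For small $\sigma$ we have $f_0/2\le f\le3$. Since $\int f_0=O(\sigma^{-d})$, (4.4) gives

$$\int\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\le\int\frac{(f-\tilde f)^2}{f}\le8\epsilon^4\int j^4+O(\sigma^d).$$

Below, $C_1,C_2,C_3$ depend only on $d$ and $r$, and $\sigma$ is sufficiently small. By Proposition 2.1, $Z\le C_1$. On $B_1$ we have $f=1$ and $|\tilde f-1|\le2\epsilon^2$. Thus Proposition 4.2 yields

$$\int_{B_1}\frac{\big(Z\tilde g-\sqrt{\tilde f}\big)^2}{Z\tilde g}\,dt\le C_2\epsilon^4,\qquad\text{and so}\qquad\|Z-1+\epsilon j\|_{L^2(B_1)}\le C_3\epsilon^2.$$

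The function $j$ is not constant on $B_1$, so $m_0=\inf_c\|j-c\|_{L^2(B_1)}>0$. Fix $\epsilon$ with $2C_3\epsilon\le m_0$. Then

$$\inf_c\|Z-c\|_{L^2(B_1)}\ge\epsilon m_0/2.\tag{4.5}$$

In particular, $\sup_{B_1}|Z-1|$ is bounded away from zero.

For $|x|\le T$, the rescaled posterior density on $B_1$ is $c\,K(t-x)/Z(t)$, where $c$ is a normalizing constant. Therefore

$$\Delta_\lambda(\sigma x)\ge C_1^{-1}\Big(\min_{B_{T+1}}K\Big)\inf_c\|Z-c\|_{L^1(B_1)}.$$

The infimum may be restricted to $0\le c\le C_1$. By (4.5), it is at least $\epsilon^2m_0^2/(4C_1)$.

*Step 4: Iteration.* Start with $w_0\in\mathcal C$ such that $w_0\le1$ and $w_0=1$ on $B_2$. Put $\sigma_0=1$, and let $0<\beta_n\uparrow(d-1)/2$. Obtain $w_n$ from $w_{n-1}$ by Step 2, with $s=1+2^{-n}$ and $s'=1+2^{1-n}$. By (4.3), we can choose $\sigma_n\le\sigma_{n-1}/2$ so small that Step 3 applies and

$$|w_n-w_{n-1}|\le2^{-n-2}\sigma_{n-1}^dw_0,\qquad\|w_n-w_{n-1}\|_{C^{\beta_n}}\le2^{-n}.$$

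Every $w_n$ lies between $3w_0/4$ and $5w_0/4$. The limit $w^*$ has the stated smoothness, equals $1$ on $B_1$, and satisfies $|w^*-w_n|\le\sigma_n^dw_{n-1}$. Step 3 applies to $w^*$ at every resolution $\sigma_n$. Normalizing $w^*$ completes the proof. □

The second counterexample concerns the likelihood, and it works even on the line.

*Theorem 4.2:* Let $r>2$ and $d\ge1$. There is a positive continuous probability density with finite $r$th moment such that, for every $\theta$, the law of $(X-\theta)/\sigma$ under $P^*_\lambda(\cdot\,|\,\theta)$ has no limit as $\lambda\to\infty$.

*Proof:* For an output $\mu$, let

$$\phi_\mu(t)=\frac{\int e^{i\rho x_1}K(x-t)\,\mu(dx)}{K*\mu(t)}.$$

Then $|\phi_\mu(t)|$ is the modulus of the characteristic function of $(X-\theta)/\sigma$, given $\theta=\sigma t$, at the fixed frequency $(\rho,0,\dots,0)$. Put $\delta=(1-|k(2\rho)|)/8>0$.

*Step 1: One perturbation.* Given $w\in\mathcal C$ and $c\in\{0,1\}$, set

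$$q(t)=f_0(t)(1+c\cos\rho t_1),\qquad f'=K*q,\qquad w'(\sigma t)=f'(t).$$

Since $k(\rho)=0$, (4.1) gives $w'=w(1+O(\sigma))$ and $w'\in\mathcal C$ for small $\sigma$. It also gives, uniformly in $t$,

$$\phi_q(t)=\frac c2\big(1+k(2\rho)e^{2i\rho t_1}\big)+O(\sigma).$$

For small $\sigma$, therefore, $|\phi_q|\ge3\delta$ if $c=1$, and $|\phi_q|\le\delta/2$ if $c=0$.

*Step 2: Stability at fixed resolution.* Suppose $f_m/f'\to1$ uniformly, and let $\mu_m$ be optimal for $f_m$. The masses of the $\mu_m$ are bounded, so the functions $Z_m=K*\mu_m$ are uniformly bounded. Proposition 4.2, with $\tilde g=1$, shows that $Z_m-\sqrt{f'f_m}\to0$ in $L^2$.

Every vague limit $\mu_\infty$ of the $\mu_m$ thus satisfies $K*\mu_\infty=K*q$. Since $\hat K$ is real analytic and not identically zero, it is nonzero on a dense set. Hence $\mu_\infty=q\,dx$, and $\phi_{\mu_m}\to\phi_q$ locally uniformly.

It follows that for each $n$ there is an $\eta>0$ with the following property. Whenever $|w^*-w'|\le\eta w'$, every optimal output $\mu$ for $w^*$ at resolution $\sigma$ satisfies $|\phi_\mu-\phi_q|\le\delta/2$ on $|\sigma t|\le n$.

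*Step 3: Iteration.* Start from any $w_0\in\mathcal C$. Obtain $w_n$ from $w_{n-1}$ by Step 1, with $c=1$ for odd $n$ and $c=0$ for even $n$. Let $\eta_n$ be the number supplied by Step 2. Choose $\sigma_n\le1/n$ so small that Step 1 applies and

$$|w_n-w_{n-1}|\le2^{-n-2}\min\{1,\eta_1,\dots,\eta_{n-1}\}\,w_0.$$

The limit $w^*$ is continuous, is comparable to $w_0$, and satisfies $|w^*-w_n|\le\eta_nw_n$ for every $n$. At each $\theta$, the modulus of the characteristic function is eventually at least $2\delta$ along odd $n$ and at most $\delta$ along even $n$. So no limit exists. □

## V. Discussion

Theorem 3.1 i) is a Bernstein–von Mises theorem for the MIL. Under squared error, near any positive Lebesgue point, the posterior is asymptotically $N(x,(2\lambda)^{-1}I)$ in total variation. The exact normal calculation in [16] is thus the local form of the solution for every prior with such a point. If the prior density is positive and infinitely differentiable near that point, Theorem 3.2 makes the error smaller than every power of $\sigma$, whatever atoms or singularities the prior has elsewhere.

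The counterexamples bear on the choice of loss. When $r>2$, the kernel $e^{-|y|^r}$ annihilates a nonzero frequency. The optimal output can oscillate at that frequency with little effect on the source it represents, and this destroys the likelihood limit. In three or more dimensions, a vanishingly small change in a distant part of the prior can also alter the posterior by a fixed amount.

We leave two questions open for $r>2$ and $d\ge3$. The first is whether the posterior limit still holds at almost every point. The second is whether global smoothness of order greater than $(d-1)/2$ restores it at every point of positive density.
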